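# A Two-Sided Law of Data Reconstruction for Repeated Samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** Iurada, Bombari, Tommasi and Mondelli proposed that a random features model with $p$ parameters reveals its $n$ training inputs in dimension $d$ once $p\gg nd$. Their samples are distinct, whereas the samples extracted from real models are often repeated ones. We study a sample that occurs $r$ times, for ReLU random features trained on random labels with weight decay $\lambda$. We show that it can be reconstructed when $p\,r_{\rm eff}^2\gg nd$, where $r_{\rm eff}=\min\{r,(n+p+\lambda)/p\}$. We prove the converse for under-parameterized models and, at finite precision, for all models with $\lambda=0$. The resulting law is not monotone in model size. Without weight decay, repetition does not expose the sample when $n/d\ll p\ll nd$, but it does when $p\ll n/d$. Weight decay removes this protection. For $d\ll p\ll d^2$ we find the exact threshold and attain it in polynomial time.

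## 1 Introduction

> *Is a repeated training sample safer in a smaller model?*

The available evidence suggests that it is. Extraction from language models becomes easier both with model size and with the number of copies of a sample [1, 2]. For random features (RF) regression, Iurada et al. [3] give theory and experiments placing the onset of reconstruction at $p\approx nd$. It is tempting to conclude that repetition lowers this threshold, and that a model below the lowered threshold is safe.

The setting of [3] already casts doubt on this conclusion. Their model is a minimum-norm interpolator, which does not change when a sample is repeated. Repetition can matter only if the model is too small, or too strongly regularized, to fit all the labels. Their law does not address these regimes.

We consider $n$ ordinary samples and one target that occurs $r$ times. The attacker sees the trained model and none of the data. Our results support the following law:

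> *The target can be reconstructed when $p\,r_{\rm eff}^2\gg nd$, where $r_{\rm eff}=\min\{r,\ (n+p+\lambda)/p\}$.*

For $r=1$ this is the law of [3]. For $\lambda=0$ and $r\gg d$, a growing model passes through four phases.

| Number of parameters | Target |
|---|---|
| $p\ll nd/r^2$ | hidden |
| $nd/r^2\ll p\ll n/d$ | **exposed** |
| $n/d\ll p\ll nd$ | hidden, whatever $r$ is |
| $p\ge nd\log d$ | **exposed** |

Here $p\gg d$, all sizes are polynomial in $d$, and the part of the third row with $p>n/\log^2d$ assumes finite-precision weights. Our contributions are as follows.

- Theorem 1 gives an attack that succeeds above the threshold, for every $\lambda$. It uses the trained weights, and does not need the span of the training features assumed in [3].
- Theorem 2 shows that below the threshold no attack finds even a point correlated with the target. It covers all widths when $\lambda=0$, and all $\lambda$ when $p\le n/\log^2d$.
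- Theorem 3 determines the exact constant for $d\ll p\ll d^2$. One eigenvector computation achieves a positive correlation above it, and no attack does below it. Without weight decay, and for a label of unit size, the critical number of copies is $2(\pi-2)d$.

The thresholds $p\approx nd$ and $n\approx pd$ are mirror images across the interpolation threshold, and a heuristic explains why. A fitted sample leaves a bump of height about 1 in the predictor, and further copies cannot raise it. The other labels leave a rough background of variance about $\min\{p/n,n/p\}$, the two flanks of the double descent curve. The highest peaks of this background are about $\sqrt d$ standard deviations tall. The bump therefore stands out when the variance is below $1/d$, which happens on both flanks.

## 2 Related work

**Data reconstruction.** Haim et al. [4] reconstruct samples from trained weights, and Loo et al. [5] give guarantees at infinite width. Iurada et al. [3] identify the scale $nd$. Tansley et al. [6] prove recovery from the weights of sufficiently wide interpolating RF models. These guarantees concern over-parameterized models.

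An *informed* attacker, who knows all the other inputs and labels, can invert a generalized linear model exactly [7]. Against such an attacker, Cairney-Leeming et al. [8] locate a transition at a privacy budget of order $d$. Our attacks know none of the other samples, and our learner adds no noise. To our knowledge, reconstruction thresholds for such an attacker were not known below the interpolation threshold.

**Repetition and weight decay.** The effect of duplicates on extraction is documented in [1, 2]. Chudnovsky et al. [9] use linear regression with duplicated rows to explain a non-monotone effect of repetition on test loss, a different quantity from ours. Buzaglo et al. [10] observe that weight decay can make networks more vulnerable to reconstruction; see also [11]. In contrast, the ablation in [3] finds no effect for RF models. Our results confirm the latter finding for $r=1$ and show that it fails for repeated samples.

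**Random features and spiked models.** Correlating observed coordinates with functions of the random first layer is an established device, used for gradient inversion in [12] and for spectral estimation in [13]. Our converse adapts the change of measure of [7], with the labels supplying the randomness. Its sharp form uses the second moment method for spiked models [14]. We rely on the random matrix results of [15, 16].

## 3 Problem setup

**Notation.** Limits are taken as $d\to\infty$, and $O_P,o_P$ denote orders in probability. We write $\mathbb S$ for the unit sphere of $\mathbb R^d$, and $\|\cdot\|$ for the Euclidean or operator norm. The constants $c,C>0$ do not depend on $d$.

Let $V\in\mathbb R^{p\times d}$ have i.i.d. $\mathcal N(0,1)$ entries and rows $v_k$. The RF model is $f(x,\theta)=\varphi(x)^\top\theta$, where $\varphi(x)=\phi(Vx)$ and $x\in\mathbb S$. This is the model of [3] after rescaling the inputs. We take $\phi(z)=\max\{z,0\}$, as in their main experiments. The trained vector $\theta^*$ is the minimum-norm minimizer of

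$$r\,\big(f(x_0,\theta)-y_0\big)^2+\sum_{i=1}^n\big(f(x_i,\theta)-y_i\big)^2+\lambda\|\theta\|^2 .$$

**Assumption 1 (Data distribution).** The inputs $x_0,\dots,x_n$ are uniform on $\mathbb S$ and the labels $y_0,\dots,y_n$ are $\mathcal N(0,1)$. They are independent of each other and of $V$.

Random labels isolate memorization from learning. By translation, the assumption also covers labels $f(x_i,\bar\theta)+y_i$ when training starts from, and is regularized towards, a public $\bar\theta$. Remark 2 treats an unknown signal.

**Assumption 2 (Scalings).** We have $p/d\to\infty$. For a fixed integer $K$, we have $n\ge d^{1/K}$ and $n,p,r\le d^K$. The sequence $\lambda\ge0$ is arbitrary.

An *attack* maps $(V,\theta^*)$ to a list of unit vectors, and may depend on $n,r,\lambda$. Its *overlap* is the largest value of $|\hat x^\top x_0|$ on the list. As in the ReLU experiments of [3], signs are ignored.

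The target is *exposed* if some attack with at most $n+1$ outputs has overlap $1-o_P(1)$. It is *hidden* if every attack with polynomially many outputs has overlap $o_P(1)$. We set

$$D=n+p+\lambda,\qquad r_{\rm eff}=\min\{r,D/p\},\qquad \gamma=\frac{p\,r_{\rm eff}^2}{nd}.$$

## 4 Main results

Assumptions 1 and 2 are in force throughout. We begin with the attack.

**Theorem 1.**

1. *If $\gamma\to\infty$ and $r_{\rm eff}\ge\log d$, then the target is exposed by an attack with a single output.*
2. *If $p\ge nd\log d$, then the target is exposed for all $r$ and $\lambda$.*

*In particular, the target is exposed whenever $\gamma\ge\log^3d$.*

A logarithm is lost only when the target has nearly the same effective weight as the other samples. The proof is in Appendix B.

*Proof sketch.* Removing the target from the normal equations shows that it enters $\theta^*$ with about $r_{\rm eff}$ times the weight of another sample. We construct a function $\psi$ such that $\psi(Vx)$ is correlated with $\varphi(x')$ only if $x$ is correlated with $x'$. The attack maximizes over $x$ the correlation of $\psi(Vx)$ with the weights, which are preconditioned when $p\ll n$. A Gaussian width estimate shows that the target contributes $p\,r_{\rm eff}$, against a background of size $\sqrt{npd}$. ∎

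**Theorem 2.** *Suppose that $\gamma\to0$.*

1. *If $n\ge p\log^2d$, then the target is hidden. This holds even if the attacker also knows $x_1,\dots,x_n$ and $y_0$.*
2. *Let $\lambda=0$ or $r=1$, with no further condition on $p$. If the attacker sees $V$ and any $o(nd)$-bit function of $(V,\theta^*)$, then the target is hidden.*

Since $\gamma\to0$ implies $p=o(nd)$, the second part covers weights stored at any fixed precision. It does not follow from counting bits, because the model has ample room for one $d$-dimensional target. The proof is in Appendix C.

*Proof sketch.* If $\varphi(x_0)$ lies in the span of the other features, then $\theta^*$ also results from deleting the target and altering the other labels. When the alteration has likelihood ratio $e^{o(d)}$, it cannot single out a spherical cap of measure $e^{-cd}$. In the remaining case, the target has such high leverage that its copies barely affect the law of $\theta^*$. It is then exchangeable with the other samples and receives only its share of the bits. ∎

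The table in Section 1 follows, because for $\lambda=0$,

$$\gamma=\min\Big\{\frac{pr^2}{nd},\ \frac{(n+p)^2}{npd}\Big\}.$$

**Remark 1 (Precautions that expose the target).** Let $n/d\ll p\ll nd$, so that the target is hidden at $\lambda=0$. If $r\ge\sqrt{nd/p}\,\log d$, then any weight decay $\lambda\ge\sqrt{npd}\,\log d$ exposes it. Adding data can have the same effect: for $\lambda=0$ and $r\gg d$, the target is hidden when $p\le n\ll pd$ and exposed when $pd\ll n\ll pr^2/d$.

**From the order of the threshold to its value.** Let $\nu\in\mathbb R^p$ have entries $\|v_k\|/\sqrt d$. Let $\Pi$ be the projector onto the orthogonal complement of $\nu$ and the columns of $V$. The *spectral attack* returns a unit eigenvector $\hat x$, for the eigenvalue of largest modulus, of

$$\sum_{k=1}^p(\Pi\theta^*)_k\,v_kv_k^\top .$$

It does not use $n$, $r$ or $\lambda$. Define

$$\tau^2=\frac{\pi-2}{4\pi},\qquad r_*=\Big(\frac1r+\frac{p}{n+\lambda/\tau^2}\Big)^{-1}.$$

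**Theorem 3.** *Fix $\delta>0$, and let $d^{1+\delta}\le p\le d^{2-\delta}$, $n\ge p\log^2d$ and $\lambda=o(np/d)$. Condition on $y_0=y$ for a fixed $y\neq0$, and suppose that*

$$\frac{2y^2}{\pi-2}\cdot\frac{p\,r_*^2}{nd}\ \longrightarrow\ \Gamma\in(0,\infty).$$

1. *If $\Gamma>1$, then the spectral attack satisfies $(\hat x^\top x_0)^2=1-1/\Gamma+o_P(1)$.*
2. *If $\Gamma<1$, then the target is hidden, even from an attacker who knows $x_1,\dots,x_n$ and $y$.*

For $\lambda=0$, the quantity that converges to $\Gamma$ equals

$$\frac{r}{r_c}\cdot\frac{4z}{(1+z)^2},\qquad z=\frac{rp}{n},\qquad r_c=\frac{2(\pi-2)\,d}{y^2}.$$

Within the range of the theorem, the most revealing width is therefore $p=n/r$, and leakage begins at $r_c$ copies. As $r/d\to\infty$, the upper edge of the leaking window approaches $p=2y^2n/((\pi-2)d)$. The proof is in Appendix D.

*Proof sketch.* Whitening suppresses the constant and linear parts of ReLU. What remains is a multiple of the centered vector $|Vx_0|$ in Gaussian noise. The spectral attack turns this into a rank-one spike of strength $\sqrt\Gamma$. For the converse, the kernel of the absolute value is dominated by the entropy of the sphere, so the second moment method works all the way up to $\Gamma=1$. ∎

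**Remark 2 (Labels with a signal).** For $\lambda=0$, Theorem 3 is unchanged if $f(x_i,Vw)$ is added to every label, where $w\in\mathbb R^d$ is fixed and unknown. This is the RF approximation of a linear teacher. It adds $Vw$ to $\theta^*$, which $\Pi$ removes. For the converse, reveal $w$ to the attacker.

## 5 Conclusions

For a repeated sample, $p\approx nd$ is the upper edge of a protected window whose lower edge is $p\approx n/d$. The protection comes from overfitting the other labels, so a smaller model, more data or weight decay can each remove it.

Our results leave three gaps. We have not proved the converse when $\lambda>0$, $r>1$ and $p>n/\log^2d$ all hold; the table and Remark 1 do not depend on this case. The attack of Theorem 1 requires a global search over the sphere, so we claim efficiency only in Theorem 3. Finally, we treat one repeated sample among isotropic inputs, and we have not tested the predictions on natural data or on networks that learn features.

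## References

[1] N. Kandpal, E. Wallace, C. Raffel. Deduplicating training data mitigates privacy risks in language models. ICML, 2022.

[2] N. Carlini et al. Quantifying memorization across neural language models. ICLR, 2023.

[3] L. Iurada, S. Bombari, T. Tommasi, M. Mondelli. A law of data reconstruction for random features (and beyond). arXiv:2509.22214.

[4] N. Haim, G. Vardi, G. Yehudai, O. Shamir, M. Irani. Reconstructing training data from trained neural networks. NeurIPS, 2022.

[5] N. Loo et al. Understanding reconstruction attacks with the neural tangent kernel and dataset distillation. ICLR, 2024.

[6] E. Tansley, R. Makhlouf, E. Massart, C. Cartis. Efficient techniques for data reconstruction, with finite-width recovery guarantees. arXiv:2605.06519.

[7] B. Balle, G. Cherubin, J. Hayes. Reconstructing training data with informed adversaries. IEEE S&P, 2022.

[8] M. Cairney-Leeming, S. Bombari, M. Mondelli. A sharp transition in data reconstruction under differential privacy. arXiv:2609.37344.

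[9] J. Chudnovsky et al. Internal data repetition destroys language models. arXiv:2606.24998.

[10] G. Buzaglo et al. Deconstructing data reconstruction: multiclass, weight decay and general losses. NeurIPS, 2023.

[11] The role of weight decay in training data reconstruction from feature-learning networks. arXiv:2612.09583.

[12] Z. Wang, J. Lee, Q. Lei. Reconstructing training data from model gradient, provably. AISTATS, 2023.

[13] M. Mondelli, A. Montanari. Fundamental limits of weak recovery with applications to phase retrieval. Found. Comput. Math., 2019.

[14] A. Perry, A. Wein, A. Bandeira, A. Moitra. Optimality and sub-optimality of PCA I: spiked random matrix models. Ann. Statist., 2018.

[15] B. Ghorbani, S. Mei, T. Misiakiewicz, A. Montanari. Linearized two-layers neural networks in high dimension. Ann. Statist., 2021.

[16] A. Bandeira, G. Cipolloni, D. Schröder, R. van Handel. Matrix concentration inequalities and free probability II. arXiv:2406.11453.

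[17] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

[18] R. Vershynin. Introduction to the non-asymptotic analysis of random matrices. arXiv:1011.3027.

[19] Y. Cho, L. Saul. Kernel methods for deep learning. NeurIPS, 2009.

## A Additional notation and preliminaries

Let $X=(x_1,\dots,x_n)$ and $Y=(y_1,\dots,y_n)$, and let $\Phi\in\mathbb R^{n\times p}$ have rows $\varphi(x_1),\dots,\varphi(x_n)$. These objects exclude the target. Put $\varphi_0=\varphi(x_0)$, $\bar\varphi=\mathbb E_x\varphi(x)$ and $\Sigma=\mathbb E_x\varphi(x)\varphi(x)^\top$, with $x$ uniform on $\mathbb S$. Let $t_{kl}$ be the cosine of the angle between $v_k$ and $v_l$. When we distinguish cases according to $n,p,r,\lambda$, we pass to subsequences.

With probability tending to one (w.h.p.), the following standard bounds hold, and we use them freely:

- $pI/2\preceq V^\top V\preceq4pI$ and $\max_k|\nu_k-1|=o(1)$;
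- $|t_{kl}|$ and $|x_i^\top x_j|$ are at most $C\sqrt{\log d/d}$ for all $k\ne l$ and $i\ne j$.

For a random vector $Z$, let $\|Z\|_{\rm sg}$ be the largest sub-Gaussian norm of $u^\top Z$ over unit vectors $u$. Since $\varphi$ is $\|V\|$-Lipschitz, concentration on the sphere gives, conditionally on $V$,

$$\|\varphi_0-\bar\varphi\|_{\rm sg}\le C\sqrt{p/d}.\tag{1}$$

For a bounded family of vectors $(w_x)_{x\in\mathbb S}$, let $\mathcal W(w_x)=\mathbb E_g\sup_x|g^\top w_x|$, with $g$ standard Gaussian. We use three known facts.

**Fact 1** (Talagrand's comparison inequality [17, §8.6]). $\mathbb E\sup_x|Z^\top w_x|\le C\|Z\|_{\rm sg}\,\mathcal W(w_x)$. The vector $Z$ need not be centered, since $\sup_x\|w_x\|\le C\mathcal W(w_x)$.

**Fact 2** (Rudelson's inequality [18, §5.4]). Let $z_1,\dots,z_N\in\mathbb R^m$ be i.i.d. with $\mathbb Ez_1z_1^\top=I$. If $\mathbb E\max_j\|z_j\|^2\cdot\log m=o(N)$, then $\mathbb E\|N^{-1}\sum_jz_jz_j^\top-I\|=o(1)$.

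**Fact 3** [19]. For standard Gaussians $z,z'$ with correlation $t$,

$$\kappa(t):=\mathbb E\phi(z)\phi(z')=\frac1{2\pi}+\frac t4+\frac{J(t)}{2\pi},\qquad J(t)=\sqrt{1-t^2}+t\arcsin t-1 .$$

We have $J'=\arcsin$, so $J$ is a series in $t^2,t^4,\dots$ with positive coefficients. Also $J(1)=2\pi\tau^2$. By homogeneity, $\Sigma_{kl}=\nu_k\nu_l\kappa(t_{kl})$. We fix $L=4K+4$.

**Lemma A.1.** *The following hold w.h.p.*

- (a) *$\sup_{x\in\mathbb S}\sum_{i=0}^n(x^\top x_i)^L\le2$ and $\Sigma\succeq cI$.*
- (b) *If $n\ge p\log^2d$, then $\|n^{-1}\Sigma^{-1/2}\Phi^\top\Phi\Sigma^{-1/2}-I\|=o(1)$.*
- (c) *If $p\ge n\log^3d$, then the Gram matrix of $\varphi(x_0),\dots,\varphi(x_n)$ is $\succeq cpI$.*

*Proof.* By Gershgorin's theorem, $[(x_i^\top x_j)^{L/2}]$ and $[t_{kl}^{L/2}]$ are within $o(1)$ of the identity. The first is the Gram matrix of the tensors $x_i^{\otimes L/2}$, which gives the first claim of (a). The Schur product theorem and Fact 3 give $\Sigma\succeq cI$ and $[\kappa(x_i^\top x_j)]\succeq cI$.

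For (b), condition on $V$ and apply Fact 2 to the vectors $\Sigma^{-1/2}\varphi(x_i)$, whose squared norms are at most $Cp$. For (c), condition on the inputs and apply it to the whitened versions of $(\phi(v_k^\top x_i))_{0\le i\le n}$, for $k\le p$. Their largest squared norm has mean at most $Cn\log d$. ∎

Since $\bar\varphi\bar\varphi^\top\preceq\Sigma$, part (a) and (1) imply

$$\|\Sigma^{-1/2}\varphi_0\|_{\rm sg}\le C\sqrt{p/d}.\tag{2}$$

**Lemma A.2.** *For every $\beta\ge1$ there is a function $\psi$ with $\|\psi\|_\infty+\|\psi'\|_\infty\le B:=C\beta^{3/2}$ and the following property. For $z,z'$ as in Fact 3, the function $\chi(t)=\mathbb E\psi(z)\phi(z')$ satisfies*

$$\chi(\pm1)=1,\qquad0\le\chi(t)\le t^L\min\{1,\ C\beta^2e^{-\beta(1-t^2)}\}.$$

*Proof.* For $\psi(z)=\cos(\sqrt{2s}\,z)$, the function $\chi$ is even. Gaussian integration by parts, with $\phi''=\delta_0$, gives

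$$\chi''(t)=\frac{\mathbb E[\psi''(z)\mid z'=0]}{\sqrt{2\pi}}=-\frac{2s}{\sqrt{2\pi}}\,e^{-s(1-t^2)}.$$

Combining these cosines over $s=\beta,\beta+1,\dots,\beta+L/2$, with coefficients $O(N/\beta)$, we obtain for any $N>0$

$$\chi''(t)=Ne^{-\beta(1-t^2)}(e^{t^2}-1)^{L/2}.$$

Subtract from $\psi$ its Gaussian mean, so that $\chi(0)=0$. Then $\chi(t)=t^2\int_0^1(1-u)\chi''(tu)\,du$.

The interval $u\ge1-1/(2\beta)$ shows that $\chi(1)\ge cN/\beta^2$. Hence $\chi(1)=1$ for some $N\le C\beta^2$, which gives the bounds on $\psi$. The bounds on $\chi$ follow from $\chi''(tu)\le\min\{t^L\chi''(u),\chi''(t)\}$. ∎

Write $\psi_x=\psi(Vx)$ and $\Delta(x,x')=\psi_x^\top\varphi(x')-p\chi(x^\top x')$. We take $\beta=1$ unless stated otherwise.

**Lemma A.3.** *We have*

$$\sup_x|\Delta(x,x_0)|=O_P(B\sqrt{pd}),\qquad \mathcal W\big((\Delta(x,x_i))_{1\le i\le n}\big)=O_P(B\sqrt{npd}),$$

$$\mathcal W(\Phi\psi_x)=O_P\big(B\sqrt{npd}+p\sqrt{\log d}\big).$$

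*Proof.* Fix the inputs and $g\in\mathbb R^n$, and let $F(v)=\sum_ig_i\phi(v^\top x_i)$. Then $\sum_ig_i\Delta(x,x_i)$ is the centered sum of the i.i.d. terms $F(v_k)\psi(v_k^\top x)$.

Symmetrize with random signs $\epsilon_k$. Apply the contraction principle to the $B$-Lipschitz maps $z\mapsto F(v_k)\big(\psi(z/F(v_k))-\psi(0)\big)$. The expected supremum over $x$ is then at most

$$CB\,\mathbb E\Big|\sum_k\epsilon_kF(v_k)\Big|+CB\,\mathbb E\Big\|\sum_k\epsilon_kF(v_k)v_k\Big\|\le CB\sqrt{p\,\mathbb E_v\big[F(v)^2(1+\|v\|^2)\big]}.$$

Averaging over a standard Gaussian $g$ gives $CB\sqrt{npd}$, the second bound. The same argument with the single input $x_0$ gives the first. The third follows because $|\sum_ig_i\chi(x^\top x_i)|\le2\|g\|_\infty$ by Lemma A.1(a). ∎

**Lemma A.4.** *Let $R=(\Phi^\top\Phi+\lambda I)^+$, $h=\varphi_0^\top R\varphi_0$ and $b=\Phi R\varphi_0$. Then $\|b\|^2\le h$. If $\varphi_0$ lies in the range of $R$, then*

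$$\theta^*=R(\Phi^\top Y+a\varphi_0),\qquad a=r\big(y_0-\varphi_0^\top\theta^*\big)=\frac{y_0-b^\top Y}{h+1/r}.\tag{3}$$

*Proof.* The first claim follows from $R\Phi^\top\Phi R\preceq R$. The vector $\theta^*$ lies in the range of $R$ and solves $(\Phi^\top\Phi+\lambda I)\theta^*=\Phi^\top Y+a\varphi_0$. Hence $\varphi_0^\top\theta^*=b^\top Y+ah$, and we solve for $a$. ∎

## B Proof of Theorem 1

Since $y_0$ is a standard Gaussian independent of $b^\top Y$, we have $1/|y_0-b^\top Y|=O_P(1)$. Fact 1 is applied conditionally on $(V,X)$ throughout.

**Part 1 when $n\ge p\log^2d$.** By Lemma A.1, $R\preceq2(n\Sigma+\lambda I)^{-1}$, so $h\le Cp/D$. Thus (3) gives $1/|a|=O_P(1/r_{\rm eff})$. Moreover,

$$(n\Sigma+\lambda I)R=\Sigma^{1/2}(I+E)\Sigma^{-1/2},\qquad\|E\|=o_P(1).\tag{4}$$

Indeed, $E$ is the product of $\Sigma^{-1/2}(n\Sigma-\Phi^\top\Phi)\Sigma^{-1/2}$, of norm $o_P(n)$, and $\Sigma^{1/2}R\Sigma^{1/2}$, of norm at most $2/n$. It depends only on $(V,X)$.

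The attacker can compute $\Sigma$ from $V$, and maximizes $|T|$ over $\mathbb S$, where $T(x)=\psi_x^\top(n\Sigma+\lambda I)\theta^*$. Put $w_x=\Sigma^{1/2}\psi_x$. By (3) and (4),

$$T(x)=ap\,\chi(x^\top x_0)+a\Delta(x,x_0)+a\,w_x^\top E\Sigma^{-1/2}\varphi_0+w_x^\top(I+E)\Sigma^{-1/2}\Phi^\top Y.$$

We have $w_x=(\Sigma^{1/2}\Phi^+)\Phi\psi_x$ and $\|\Sigma^{1/2}\Phi^+\|\le C/\sqrt n$. Fact 1 and Lemma A.3 therefore give $\mathcal W(w_x)=O_P(\sqrt{pd})$. The last three terms of $T$ are bounded as follows, uniformly in $x$:

- the first is $O_P(|a|\sqrt{pd})$, by Lemma A.3;
- the second is $o_P(|a|p)$, by Fact 1 and (2);
- the third is $O_P(\sqrt{npd})$, by Fact 1 and $\|\Sigma^{-1/2}\Phi^\top\|\le C\sqrt n$.

All three are $o_P(|a|p)$, since $p/d\to\infty$ and $\gamma\to\infty$. A maximizer $\hat x$ thus satisfies $(\hat x^\top x_0)^L\ge\chi(\hat x^\top x_0)\ge1-o_P(1)$.

**An expansion when $n<p\log^2d$.** In both parts of the theorem, $\gamma\ge1$ eventually. Hence $D^2\ge npd$, which gives $n/D\le\log d/\sqrt d$. So either $\lambda\ge D/3$, or $p\ge D/3\ge n\log^3d$. Using Lemma A.1(c) in the second case, $G=(\Phi\Phi^\top+\lambda I)^{-1}$ satisfies

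$$\|G\|\le C/D,\qquad\|G\Phi\|\le C/\sqrt D.$$

For $\lambda>0$ we have $b=G\Phi\varphi_0$, and (3) becomes

$$\theta^*=\Phi^\top GY+\tilde a\,(\varphi_0-\Phi^\top b),\qquad\tilde a=\frac{y_0-b^\top Y}{\tilde h+\lambda/r},$$

where $\tilde h=\min_z\{\|\varphi_0-\Phi^\top z\|^2+\lambda\|z\|^2\}\le4p$. For $\lambda=0$ the same formula follows by continuity, since the $n+1$ features are then linearly independent. Both $p$ and $\lambda/r$ are at most $D/r_{\rm eff}$. Hence $\alpha_0:=D\tilde a$ satisfies $1/|\alpha_0|=O_P(1/r_{\rm eff})$.

Next we bound $b$. Its mean over $x_0$ is

$$G\Phi\big(\bar\varphi-\Phi^\top\mathbf 1/n\big)+G\Phi\Phi^\top\mathbf 1/n.$$

This has norm $O_P(n^{-1/2})$, because $\|\bar\varphi-\Phi^\top\mathbf 1/n\|=O_P(\sqrt{p/n})$ and $\|G\Phi\Phi^\top\|\le1$. Together with (1), we obtain $\|b\|_{\rm sg}=O_P\big(\sqrt{p/(dD)}+n^{-1/2}\big)$. Fact 1 and Lemma A.3 now give

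$$\frac1p\sup_x|b^\top\Phi\psi_x|=O_P(B\varepsilon),\qquad\varepsilon=\sqrt{d/p}+d^{-c}.$$

The attacker uses $T(x)=D\,\psi_x^\top\theta^*/p$. Uniformly in $x$,

$$T(x)=\alpha_0\chi(x^\top x_0)+\frac Dp(GY)^\top\Phi\psi_x+O_P(|\alpha_0|B\varepsilon).\tag{5}$$

**Part 1 when $n<p\log^2d$.** We have $\|DGY\|_{\rm sg}\le C$. By Fact 1 and Lemma A.3, the middle term of (5) is uniformly $O_P(\sqrt{nd/p}+\sqrt{\log d})$, which is $o_P(r_{\rm eff})$. As before, a maximizer of $|T|$ has overlap $1-o_P(1)$.

**Part 2.** By Part 1, we may assume $r_{\rm eff}<\log d$. Lemma A.1(c) gives $\tilde h\ge cp$, and $\|b\|\le C$. Thus $|\alpha_0|=O_P(r_{\rm eff})=O_P(\log d)$. For $i\ge1$ put $\alpha_i=D(GY)_i$, so that $\max_{i\ge1}|\alpha_i|=O_P(\sqrt{\log d})$.

Take $\beta=(\log d)^{1/4}$. Then $B\sqrt{nd/p}\le C(\log d)^{-1/8}$, and $\varepsilon$ is polynomially small. By (5), Fact 1 and the second bound of Lemma A.3, uniformly in $x$,

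$$T(x)=\sum_{i=0}^n\alpha_i\chi(x^\top x_i)+O_P\big((\log d)^{-1/8}\big).$$

Let $\mathcal S=\{x:|T(x)|\ge(\log d)^{-1/16}\}$. W.h.p. it contains $x_0$, since $1/|\alpha_0|=O_P(1)$ and $\sum_{i\ge1}\chi(x_0^\top x_i)\le1/d$.

If $\max_i(x^\top x_i)^2\le1-\beta^{-1/2}$, then Lemmas A.1(a) and A.2 bound the sum above by $O_P(\beta^2e^{-\sqrt\beta}\log d)$. So w.h.p. $\mathcal S$ lies in caps of vanishing radius around the points $\pm x_i$.

Output a maximal subset of $\mathcal S$ whose pairwise inner products are at most $1/2$ in modulus. It contains at most one point for each $i$. By maximality, one of its points lies in a cap around $\pm x_0$. ∎

## C Proof of Theorem 2

Fix $\rho\in(0,1)$ and an attack with $m=d^{O(1)}$ outputs. Say that it *succeeds* if its overlap is at least $\rho$. A list independent of $x_0$ succeeds with probability at most $q=2me^{-\rho^2d/2}$.

If $\varphi_0$ lies in the row space of $\Phi$, set $u=\Phi(\Phi^\top\Phi)^+\varphi_0$ and $H=\|u\|^2$. Then $\Phi^\top u=\varphi_0$ and $b^\top u=h\le H$. Otherwise set $H=\infty$.

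**Lemma C.1.** *Suppose $H<\infty$, and let $Y'=Y+au$. Then $\theta^*=R\Phi^\top Y'$. Given $(V,X,x_0,y_0)$, the density of $Y'$ with respect to $\mathcal N(0,I_n)$ satisfies*

$$\mathcal L_{x_0}(Y')=(1+rh)\,e^{(\|Y'\|^2-\|Y\|^2)/2}=(1+rh)\,e^{a\,u^\top Y+a^2H/2}.\tag{6}$$

*Proof.* The first claim is (3). It gives $a=r(y_0-b^\top Y')$, so $Y=(I+rub^\top)Y'-ry_0u$. This affine map has determinant $1+rh$, and (6) is the change of variables formula. ∎

The matrix $R\Phi^\top$ does not depend on $x_0$. So when $H<\infty$, an attack that sees $(V,X,y_0,\theta^*)$ is a function of $(V,X,y_0,Y')$. Changing the law of $Y'$ to $\mathcal N(0,I_n)$ makes this list independent of $x_0$. Therefore

$$\mathbb P\big(\text{success},\ H<\infty,\ \mathcal L_{x_0}(Y')\le e^{\rho^2d/4}\big)\le e^{\rho^2d/4}q=o(1).\tag{7}$$

Note that $u^\top Y/\sqrt H$ is standard Gaussian and that $r\le d^K$. On $\{H\le d\}$, it therefore suffices to show that $a^2H=o_P(d)$, since (6) then gives $\log\mathcal L_{x_0}(Y')=o_P(d)$.

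**Lemma C.2.** *On $\{H<\infty\}$, we have $1/h=O_P((n+\lambda)/p)$.*

*Proof.* By Cauchy–Schwarz,

$$(\psi_{x_0}^\top\varphi_0)^2\le h\,\big(\|\Phi\psi_{x_0}\|^2+\lambda\|\psi_{x_0}\|^2\big).$$

The left side is $(1+o_P(1))p^2$, and $\|\psi_{x_0}\|^2\le Cp$. Independence of the rows of $V$ gives

$$\mathbb E\|\Phi\psi_{x_0}\|^2\le n\big(Cp+p^2\,\mathbb E(x_0^\top x_1)^{2L}\big)\le Cnp.\qquad∎$$

**Part 1.** By Lemma A.1, w.h.p. $\Phi$ has rank $p$ and $\|b\|^2\le h\le H\le Cp/n$. Lemma C.2 and (3) give $a=O_P(r_{\rm eff})$. Hence $a^2H=O_P(\gamma d)=o_P(d)$, and (7) concludes.

**Part 2 when $r=1$.** Let $Z$ be the string seen by the attacker. Given $V$, the inputs are independent, and the $n+1$ samples enter $Z$ symmetrically. Thus

$$I(x_0;Z\mid V)\le\frac{I(x_0,\dots,x_n;Z\mid V)}{n+1}=o(d).$$

By Fano's inequality, $\mathbb P(\text{success})\le(o(d)+\log2)/\log(1/q)=o(1)$.

**Part 2 when $\lambda=0$.** By Part 1, we may assume $n<p\log^2d$. When $H<\infty$, we have $h=H$ and $b=u$. We distinguish three events, all determined by $(V,X,x_0)$.

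*If $H\le d$*, then (3) and Lemma C.2 give

$$\mathbb E[a^2H\mid V,X,x_0]=\frac{H(1+H)}{(H+1/r)^2}\le1+\frac1H=O_P(\log^2d).$$

By (7), success on this event has probability $o(1)$.

*If $H=\infty$*, then the minimizers of the loss are the least-squares solutions for the other samples that also fit $y_0$ exactly. So $\theta^*$ does not depend on $r$.

*If $d<H<\infty$*, average over $Y$ and $y_0$. Then $Y'$ is standard Gaussian on $u^\perp$. Its coordinate along $u$ is independent of that component, and equals $(z+r\sqrt H\,y_0)/(1+rH)$ with $z=u^\top Y/\sqrt H$. This is a centered Gaussian of variance

$$\frac{1+r^2H}{(1+rH)^2}=\frac{1+O(1/d)}{H},$$

uniformly in $r\ge1$. The conditional laws of $\theta^*$ for multiplicities $r$ and $1$ are therefore $O(1/d)$ apart in total variation.

So the probability of success on $\{H>d\}$ is at most $O(1/d)$ plus the probability that the same attack succeeds when $r=1$. The latter is $o(1)$. ∎

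## D Proof of Theorem 3

Let $\eta(x)=\frac12\big(|Vx|-\sqrt{2/\pi}\,\mathbf 1\big)$, and define

$$\Sigma_0=\frac{1+1/(2d)}{2\pi}\,\nu\nu^\top+\frac{VV^\top}{4d},\qquad\Lambda=\Sigma_0+\tau^2I.$$

Then $\Pi\Lambda=\tau^2\Pi$. Write $I-\Pi=P+ee^\top$, where $P$ projects onto the columns of $V$ and $e=(I-P)\nu/\|(I-P)\nu\|$.

**Lemma D.1.** *We have $\|\Sigma-\Lambda\|=o_P(1)$, and*

$$\sup_{x,x'\in\mathbb S}\Big|\frac{\eta(x)^\top\eta(x')}p-\frac{J(x^\top x')}{2\pi}\Big|=o_P(1).\tag{8}$$

*Proof.* Proposition 3 of [15], in degree two, shows that for $p\le d^{2-\delta}$ the matrix $[(t_{kl}^2-1/d)\mathbf 1_{k\ne l}]$ has norm $o_P(1)$. Also, $J(t)=t^2/2+O(t^4)$ and $p\max_{k\ne l}t_{kl}^4=o_P(1)$. Hence, in operator norm,

$$[J(t_{kl})]=J(1)I+\frac{\mathbf 1\mathbf 1^\top}{2d}+o_P(1).$$

Fact 3 now gives the first claim.

For (8), the coordinate products are i.i.d. and sub-exponential, with mean $J(x^\top x')/(2\pi)$. For fixed $\epsilon>0$, Bernstein's inequality controls all pairs in an $\epsilon$-net, of which there are $e^{O(d)}=e^{o(p)}$. The map $\eta/\sqrt p$ is bounded and $1$-Lipschitz, so the bound extends to all pairs with error $C\epsilon$. ∎

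**Lemma D.2.** *We have $\|\sqrt p\,e-\mathbf 1\|_\infty=o_P(1)$ and $\|\Pi\varphi_0-\eta(x_0)\|_\infty=o_P(1)$. For $\mu\in\{0,\lambda\}$,*

$$\big\|\sqrt{n\tau^2+\mu}\,(n\Lambda+\mu I)^{-1/2}\varphi_0-\eta(x_0)\big\|=o_P(\sqrt p).\tag{9}$$

*Proof.* Write $\varphi_0=\ell+z$, where

$$\ell=\tfrac12Vx_0+\nu/\sqrt{2\pi},\qquad z=\tfrac12|Vx_0|-\nu/\sqrt{2\pi}.$$

Then $\Pi\ell=0$, $\|z-\eta(x_0)\|_\infty=o_P(1)$ and $\|z\|_\infty=O_P(\sqrt{\log d})$.

Multiply the rows of $V$ by independent random signs $\epsilon_k$. This preserves the law of $V$, fixes $z$ and $\nu$, and replaces $P_{kl}$ by $\epsilon_k\epsilon_lP_{kl}$. Since $\sum_lP_{kl}^2=P_{kk}\le Cd/p$, Hoeffding's inequality gives

$$\|Pz\|_\infty+\|P\nu\|_\infty=O_P\big(\sqrt{d/p}\,\log d\big)=o_P(1).$$

This proves the claim on $e$. The law of large numbers then gives $e^\top z=o_P(\sqrt p)$. Hence $\|z-\Pi z\|_\infty=o_P(1)$, which proves the second claim.

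The matrix in (9) is a contraction that fixes $\Pi z$. Since $\ell\ell^\top\preceq(d+1)\Sigma_0$, it maps $\ell$ to a vector of squared norm at most $(d+1)(n\tau^2+\mu)/n=o(p)$. This proves (9). ∎

By Lemmas A.1(b) and D.1, we have the polar decomposition

$$\Phi\Lambda^{-1/2}=\sqrt n\,U(I+E_1),\qquad U^\top U=I_p,\qquad\|E_1\|=o_P(1).$$

For the same reason, (2) and (4) hold with $\Lambda$ in place of $\Sigma$. By (8) and (9), $h=(1+o_P(1))\,\tau^2p/(n\tau^2+\lambda)$. In particular $\|b\|=o_P(1)$. Also $u=n^{-1/2}U(I+E_1)^{-1}\Lambda^{-1/2}\varphi_0$. Therefore

$$a=(1+o_P(1))\,yr_*,\qquad\Big\|u-\frac{U\eta(x_0)}{\tau\sqrt n}\Big\|=o_P\big(\sqrt{p/n}\big).\tag{10}$$

The hypothesis of the theorem reads $y^2r_*^2p/(2\pi\tau^2nd)\to\Gamma$.

**Part 1.** We use the following case of [16, Theorem 3.1].

**Fact 4.** Let $Z$ be a sum of independent centered symmetric $d\times d$ matrices, each of norm at most $d^{-c}$. Suppose that $\mathbb EZ^2=I$, and that $\mathbb E(\operatorname{tr}AZ)^2\le d^{-c}$ whenever $\|A\|_F=1$. Fix $\vartheta\ge0$ and a unit vector $x$. The top eigenvalue of $\vartheta xx^\top+Z$ converges in probability to $2$ if $\vartheta\le1$, and to $\vartheta+1/\vartheta$ if $\vartheta>1$. In the latter case, the squared overlap of the top eigenvector with $x$ converges to $1-\vartheta^{-2}$.

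Let $\mathcal A(w)=\sum_kw_kv_kv_k^\top$ and $g=U^\top Y$. The vector $g$ is standard Gaussian and independent of $(V,X,x_0)$. By (3) and (4) for $\Lambda$,

$$(n\tau^2+\lambda)\Pi\theta^*=a\,\Pi\varphi_0+aE_2\Lambda^{-1/2}\varphi_0+\tau\sqrt n\,(g-Pg-ee^\top g+E_3g),\tag{11}$$

where $E_2,E_3$ depend only on $(V,X)$ and have norm $o_P(1)$. We apply $\mathcal A$ to each term, using the bounds

$$\|\mathcal A(w)\|\le\|V\|^2\|w\|_\infty,\qquad\mathbb E_\epsilon\|\mathcal A(\epsilon\circ w)\|\le C\sqrt{\log d}\,\|w\|_\infty\|V\|\max_k\|v_k\|.\tag{12}$$

The second is the noncommutative Khintchine inequality, with $\epsilon$ a vector of random signs and $\circ$ the entrywise product.

*The noise.* Let

$$Z=s^{-1}\sum_kg_k(v_kv_k^\top-I)\,\mathbf 1\{|g_k|\le\log d,\ \|v_k\|^2\le2d\}.$$

By rotation invariance, $\mathbb EZ^2=I$ for some $s=(1+o(1))\sqrt{pd}$. The summands are centered, with norm at most $C\sqrt{d/p}\,\log d$. Also $\mathbb E(\operatorname{tr}AZ)^2\le C/d$ when $\|A\|_F=1$. So Fact 4 applies to $\pm Z$, and $\|Z\|=2+o_P(1)$. W.h.p. nothing is truncated, and $\sum_kg_k=O_P(\sqrt p)$. Hence

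$$\mathcal A(g)=\sqrt{pd}\,\big(Z+o_P(1)\big).$$

*The signal.* We have $\mathbb E_V\mathcal A(\eta(x_0))=p\,x_0x_0^\top/\sqrt{2\pi}$. By symmetrization and (12), the deviation from this mean is $O_P(\sqrt{pd}\log d)$. Lemma D.2 and (12) then give

$$\mathcal A(\Pi\varphi_0)=\frac p{\sqrt{2\pi}}\,x_0x_0^\top+o_P(p).$$

*The terms with $E_2$ and $E_3$.* Note that $\|\mathcal A(w)\|=\sup_x|w^\top(Vx)^{\circ2}|$. The mean of a seminorm of a Gaussian vector is at most a constant times its median. So the bound on the noise implies $\mathcal W((Vx)^{\circ2})=O_P(\sqrt{pd})$. By Fact 1 and (2),

$$\|\mathcal A(E_2\Lambda^{-1/2}\varphi_0)\|=o_P(p),\qquad\|\mathcal A(E_3g)\|=o_P(\sqrt{pd}).$$

*The projections.* Lemma D.2 and (12) give $\|\mathcal A(ee^\top g)\|=O_P(\sqrt p)$. Given $V$, the vector $Pg$ has the law of $w=V(V^\top V)^{-1/2}g'$ with $g'\sim\mathcal N(0,I_d)$. Moreover, $\|w\|_\infty=O_P(\sqrt{d\log d/p})$. Flipping the signs of the rows of $V$ replaces $\mathcal A(w)$ by $\mathcal A(\epsilon\circ w)$. By (12), $\|\mathcal A(Pg)\|=O_P(d\log d)=o_P(\sqrt{pd})$.

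Inserting these estimates and (10) into (11), we obtain in operator norm

$$\frac{n\tau^2+\lambda}{\tau\sqrt{npd}}\,\mathcal A(\Pi\theta^*)=\operatorname{sign}(y)\sqrt\Gamma\,x_0x_0^\top+Z+o_P(1).$$

For $\Gamma>1$, Fact 4 gives an eigenvalue of limiting modulus $\sqrt\Gamma+1/\sqrt\Gamma>2$, whose eigenvector has limiting squared overlap $1-1/\Gamma$. By interlacing, all other eigenvalues have modulus at most $2+o_P(1)$. By the Davis–Kahan theorem, the $o_P(1)$ term does not change the limiting overlap.

**Part 2.** Define

$$\xi(x)=\frac{yr_*}{\tau\sqrt n}\,U\eta(x),\qquad\tilde{\mathcal L}_x(Y')=\exp\big(\xi(x)^\top Y'-\|\xi(x)\|^2/2\big).$$

By (8), on an event that depends only on $V$ and holds w.h.p.,

$$\xi(x)^\top\xi(x')=\big(\Gamma J(x^\top x')+o(1)\big)d\qquad\text{uniformly in }x,x'.\tag{13}$$

By (10), $\|au-\xi(x_0)\|^2=o_P(d)$. Both $a\,u^\top Y$ and $\xi(x_0)^\top Y$ are $O_P(\sqrt d)$. Hence (6) gives

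$$\log\frac{\mathcal L_{x_0}(Y')}{\tilde{\mathcal L}_{x_0}(Y')}=\log(1+rh)+\big(au-\xi(x_0)\big)^\top Y+\tfrac12\|au-\xi(x_0)\|^2=o_P(d).$$

By a change of measure as in (7), it suffices to prove that success is exponentially unlikely in the model with density $\tilde{\mathcal L}_{x_0}$, given any $(V,X)$ satisfying (13). By a union bound, we may consider a single output $\hat x(Y')$.

Let $dx$ be the uniform probability measure on $\mathbb S$, and set

$$\sigma(dx)=\tilde{\mathcal L}_x(Y')\,\mathbf 1\{|x^\top\hat x|\ge\rho\}\,dx.$$

The probability of success is $\mathbb E_0\sigma(\mathbb S)$, where $\mathbb E_0$ averages over $Y'\sim\mathcal N(0,I_n)$. We have

$$\iint(x^\top x')^2\,d\sigma\,d\sigma=\Big\|\int xx^\top d\sigma\Big\|_F^2\ge\Big(\int(x^\top\hat x)^2d\sigma\Big)^2\ge\rho^4\sigma(\mathbb S)^2.$$

It follows that $\sigma(\mathbb S)^2\le2\rho^{-4}\,\sigma^{\otimes2}\{(x^\top x')^2\ge\rho^4/2\}$.

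Next, $\mathbb E_0[\tilde{\mathcal L}_x\tilde{\mathcal L}_{x'}]=e^{\xi(x)^\top\xi(x')}$, and the inner product $t$ of two independent uniform points has density at most $\sqrt d\,(1-t^2)^{(d-3)/2}$. Dropping the indicators in $\sigma$ and using (13), we get

$$\big(\mathbb E_0\sigma(\mathbb S)\big)^2\le e^{o(d)}\int_{\rho^4/2\le t^2\le1}e^{\Gamma J(t)d}\,(1-t^2)^{(d-3)/2}\,dt.$$

Finally, $J'(t)=\arcsin t\le t/(1-t^2)$ on $[0,1)$, so $J(t)\le-\frac12\log(1-t^2)$. The right side is therefore at most

$$e^{o(d)}\,(1-\rho^4/2)^{((1-\Gamma)d-3)/2},$$

which is exponentially small when $\Gamma<1$. ∎
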